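\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sb}{\bar{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Gaussian-Width Bound for Localized Moment Relaxations of Two-Stage Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhong showed that moment relaxations of fixed order approximate data-driven $p$-Wasserstein distributionally robust optimization within $O(r)$, where $r$ is the radius. The effect of robustness is itself $O(r)$, so this leaves open how accurately that effect is computed. We localize their relaxations to a few concentric balls around each sample and determine the worst-case gap.

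Consider two-stage linear programs with affine data, even $p$, SOS-convex support constraints, and a bounded set of recourse slopes with Gaussian width $w$. Once the order $k$ exceeds a fixed multiple of $p$ and of the constraint degrees, the gap is at most $70rw/\sqrt k$. This holds for every radius, data set and dimension, and it is attained up to a constant factor. The proof rounds pseudo-moments along a F\"ollmer process. For deterministic recourse costs, it bounds the relaxation by the exact problem with a Gaussian blur of size $O(r/\sqrt k)$, up to terms exponentially small in $k$ and in the number of balls. The rate $k^{-1/2}$ extends to single-stage polynomial losses of degree less than $p$.

We also settle the question of Zhang and Zhong on unbounded recourse duals: preorder-based relaxations can be inconsistent at every fixed order. For polytope supports, affine data and deterministic costs, localization restores $O(r)$-consistency whenever a relaxation with pairwise products is finite.
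\end{abstract}

\section{Introduction}

Given samples $\hat\xi^{(1)},\dots,\hat\xi^{(N)}$ in a support set $\Xi\subseteq\R^n$, with empirical measure $\hat\nu$, data-driven $p$-Wasserstein distributionally robust optimization ($p$-WDRO) is the problem
\begin{equation}\label{eq:DRO}
\min_{x\in X}\{f(x)+v(x;r)\},\qquad
v(x;r):=\sup_{W_p(\mu,\hat\nu)\le r}\E_{\xi\sim\mu}F(x,\xi),
\end{equation}
where $\mu$ ranges over probability measures on $\Xi$. We use the Euclidean norm and write $Q_i(\xi):=\|\xi-\hat\xi^{(i)}\|^p$. Other ellipsoidal norms reduce to this one by a change of variables. For $r>0$, duality \cite{MK,GK} gives
\begin{equation}\label{eq:dual}
v(x;r)=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\sup_{\xi\in\Xi}[F(x,\xi)-\lambda Q_i(\xi)]\Big\}.
\end{equation}
Our main case is two-stage linear optimization. In dual form, its recourse function is $F(x,\xi)=\max_{u\in\R^{n_2}}\{G_x(\xi,u):g(\xi,u)\ge0\}$, where
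\begin{equation}\label{eq:rec}
G_x(\xi,u)=u^{\mathsf T}(B(\xi)x+b(\xi))+d(\xi),\qquad g(\xi,u)=c(\xi)-A^{\mathsf T}u.
\end{equation}
Evaluating \eqref{eq:dual} is NP-hard already for affine data and constant $c$ \cite{HK,Xie}.

Zhang and Zhong \cite{ZZ} replace each supremum in \eqref{eq:dual} by a moment relaxation of order $k$. Under degree and boundedness conditions, they prove that the gap is $O(r)$ for fixed $k$, a property they call \emph{$O(r)$-consistency}. They improve this to $O(r^2)$ for a single polynomial loss with SOS-convex support constraints. Two issues remain for two-stage problems.
\begin{itemize}
\item The \emph{robustness premium} $v(x;r)-v(x;0)$ is also $O(r)$. An $O(r)$ gap is therefore achieved even by ignoring the ambiguity, and their bound does not improve with $k$.
\item If the dual variables $u$ are unbounded, the gap can be infinite. Whether preorder-based relaxations of effectively bounded order are then $O(r)$-consistent is left open in \cite[Section 4.1]{ZZ}.
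\end{itemize}

General convergence results do not resolve the first issue. Dizon et al.\ \cite{Diz} prove asymptotic convergence of a hierarchy for piecewise polynomial losses over a fixed Wasserstein ball, and finite convergence under further convexity conditions. Effective Positivstellens\"atze \cite{FF,BM}, including the recent sharp results \cite{TB,ZG}, involve the size of the objective and constants attached to the feasible set. In \eqref{eq:dual}, the multiplier $\lambda$ is typically of order $r^{1-p}$, while the required accuracy is a small fraction of $r$. A direct application of these results thus asks for an order that grows as $r\to0$.

\subsection{Outline of the localized moment relaxations}

Let $\Xi=\{\xi:h(\xi)\ge0\}$ with $h=(h_1,\dots,h_{m_1})$, let $g=(g_1,\dots,g_{m_2})$, and put $U:=\{(\xi,u):h\ge0,\ g\ge0\}$. A truncated pseudo-moment sequence (tms) $y$ of degree $2k$ is a linear functional $\ip{\cdot}{y}$ on polynomials in $(\xi,u)$ of degree at most $2k$. For a polynomial tuple $P$, let $\Sb[P]_{2k}$ consist of the tms with $\ip1y=1$ that are nonnegative on all polynomials $\sigma$ and $\sigma P_l$ of degree at most $2k$, where $\sigma$ is a sum of squares (SOS). The relaxation of \cite{ZZ} uses $\Sb[g,h]_{2k}$.

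Set $h_0=g_0=1$, and let $h\otimes g$ be the tuple of all products $h_lg_{l'}$ with $l,l'\ge0$. Fix an integer $J\ge0$. Define $\rho_{-1}:=0$ and
\[
\rho_j:=2^jr,\qquad \beta_{ij}(\xi):=\rho_j^2-\|\xi-\hat\xi^{(i)}\|^2\qquad(0\le j\le J).
\]
Each sample has $J+1$ \emph{inner blocks} and one \emph{outer block}:
\begin{align*}
\Y_{i,j}&:=\{y\in\Sb[h\otimes g,\ \beta_{ij}\cdot(h\otimes g)]_{2k}:\ip{Q_i}{y}\ge\rho_{j-1}^p\},\quad 0\le j\le J,\\
\Y_{i,J+1}&:=\{y\in\Sb[h\otimes g]_{2k}:\ip{Q_i}{y}\ge\rho_J^p\}.
\end{align*}
The \emph{localized relaxation} is
\begin{equation}\label{eq:loc}
v_k(x;r):=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\ \max_{0\le j\le J+1}\ \sup_{y\in\Y_{i,j}}\ip{G_x-\lambda Q_i}{y}\Big\}.
\end{equation}
For a single-stage loss $F=\max\{F_1,\dots,F_T\}$ with polynomial pieces, we omit $u$ and $g$, replace $G_x$ by $F_t(x,\cdot)$, and also maximize over $t$.

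Multiplying $g$ by a ball constraint is an idea from \cite[Section 4.2]{ZZ}. We use a family of balls because a transport plan may carry a small mass far away. The value \eqref{eq:loc} lies between $v(x;r)$ and the standard relaxation of \cite{ZZ}. It still decomposes over samples, and in the two-stage case the expression in braces is convex in $(x,\lambda)$. Each block has at most $2(m_1+1)(m_2+1)$ moment and localizing matrices, so its size is polynomial for fixed $k$.

\subsection{Overview of main results}

A polynomial is \emph{SOS-convex} if its Hessian equals $MM^{\mathsf T}$ for a matrix polynomial $M$. The following assumption is in force throughout. It allows $\Xi=\R^n$, polyhedra, and intersections of ellipsoids.

\begin{assumption}\label{as}
The order $p$ is even, each $-h_l$ is SOS-convex, $c$ is affine, and $F$ is finite on $X\times\Xi$. We write $d_0:=\max\{p,\deg h\}$, which is an even number.
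\end{assumption}

\begin{question}\label{q}
Can the gap be made at most $\varepsilon r$ by an order $k$ that depends on neither the radius nor the samples? How large must $k$ be?
\end{question}

We say that the data are \emph{affine} if $B,b,d$ are affine in $\xi$. Then $z_x(u):=\nabla_\xi G_x(\xi,u)$ is an affine function of $u$ alone. Define the set of slopes and its Gaussian width by
\[
K_x:=\{z_x(u):(\xi,u)\in U\},\qquad w_x:=\E\sup_{z\in K_x}\zeta^{\mathsf T}z.
\]
Here and below, $\zeta$ is a standard Gaussian vector in $\R^n$. Our main theorem answers Question~\ref{q}.

\begin{theorem}\label{thm:main}
Suppose the data are affine, $K_x$ is bounded, $k\ge12d_0$ and $2^J\ge\sqrt k$. Then for all samples and all $r>0$,
\[
0\le v_k(x;r)-v(x;r)\le\frac{70\,r\,w_x}{\sqrt k}.
\]
Conversely, for every $k\ge p/2$ and $n\ge64k$, there is an instance with affine data, constant $c$, $\Xi=\R^n$ and $0<w_x<\infty$ whose gap is at least $rw_x/(8\sqrt k)$ for all $r$ and $J$.
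\end{theorem}

Consequently, a minimizer of $f+v_k$ is within $70rw_{x^*}/\sqrt k$ of optimal in \eqref{eq:DRO}, where $x^*$ is any exact minimizer. The bound involves no Hoffman or \L ojasiewicz constant and no nondegeneracy assumption. The dimensions enter only through $w_x$.

If $\Xi=\R^n$ and $c$ is constant, moving each sample along a subgradient shows that the premium is at least $r\bar z$, where $\bar z$ is the average subgradient norm at the samples. When $\bar z>0$, an order $O(p+w_x^2/(\varepsilon\bar z)^2)$ therefore computes the premium within a factor $1+\varepsilon$ at all radii simultaneously.

The proof also identifies what the relaxation adds to the adversary's power. For $t\ge0$, define the \emph{blurred value}
\[
v^{t}(x;r):=\sup\E F(x,\xi+\tau\zeta).
\]
The supremum is over random tuples $(I,\xi,\tau,\zeta)$ in which $I$ is uniform on $[N]$, $\xi\in\Xi$, $\E Q_I(\xi)\le r^p$, $\tau\ge0$, $\E\tau^p\le t^p$, and $\zeta$ is standard Gaussian and independent of $(I,\tau)$. The point $\xi$ may depend on $\zeta$. Note that $v^0=v$.

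\begin{theorem}\label{thm:blur}
Suppose the data are affine, $c$ is constant, $K_x$ is bounded and $k\ge12d_0$. Then for all samples, all $r>0$ and all $J$,
\[
v(x;r)\le v_k(x;r)\le v^{45r/\sqrt k}(x;r)+(42\cdot2^{-k/2}+4\cdot2^{-J})\,rw_x.
\]
\end{theorem}

Theorem~\ref{thm:poly} extends the rate $k^{-1/2}$ to polynomial data of degree less than $p$. It covers single-stage losses, and two-stage problems with constant $c$ and bounded duals. For unbounded duals we prove the following.

\begin{theorem}\label{thm:unb}
\begin{enumerate}
\item[(i)] There is a two-stage problem with $\Xi=[-1,1]$, $p=2$, affine data and constant $c$ such that $v(x;r)\le r$, while its preorder-based relaxation of order $k$, without localization, has value in $[1/(10k^2),1]$ for all $k\ge1$ and $r>0$.
\item[(ii)] Suppose $\Xi$ is a full-dimensional polytope described by affine $h$, the data are affine, and $c$ is constant. Suppose that for some $k_0$,
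\[
\Gamma_x:=\sup\{\ip{G_x}{y}:y\in\Sb[h\otimes g]_{2k_0}\}<\infty.
\]
If $k\ge\max\{k_0+1,p/2\}$ and $2^{-Jp}\le r$, then $v_k(x;r)-v(x;r)\le C_xr$, where $C_x$ is independent of $r$, $N$ and the samples.
\end{enumerate}
\end{theorem}

Our rounding combines ideas from three lines of work. Conditioning and reweighting of pseudo-distributions come from \cite{BRS,BKS,BKoS}. The closest result of this kind is the $O(\sqrt{n/k})$ approximation of cubic forms on the sphere and the hypercube in \cite{HKPT}. Eldan \cite{Eld} used the F\"ollmer process \cite{Fol,Leh} to decompose genuine measures, with errors controlled by a Gaussian width. SOS approximations of Gaussian kernels appear in \cite{dKLS,GdKV}. The new step is to run the process on a tms so that it preserves the convex constraints and the transport budget \emph{exactly}. No error bound for the constraints is then needed, and $\lambda$ never enters the estimates.

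Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:round} constructs the rounding. Section~\ref{sec:two} proves the three theorems above, and Section~\ref{sec:poly} treats polynomial data.

\section{Preliminaries}\label{sec:pre}

From now on we fix $x$ and drop it from the notation.

\subsection{Wasserstein DRO}

A \emph{relaxed plan} is a finitely supported random triple $(I,j,y)$ with $I$ uniform on $[N]$, $y\in\Y_{I,j}$ and $\E\ip{Q_I}{y}\le r^p$. In the single-stage case it also specifies a piece $F_t$, which plays the role of $G$.

\begin{lemma}\label{lem:plan}
We have $v(r)\le v_k(r)\le\sup\E\ip Gy$, where the supremum is over relaxed plans. Given a relaxed plan, set $\rho=\rho_j$ if $j\le J$ and $\rho=0$ otherwise. Then
\begin{equation}\label{eq:plan}
(\E\rho^p)^{1/p}\le3r,\qquad \Pr(j=J+1)\le2^{-Jp}.
\end{equation}
\end{lemma}

\begin{proof}
Evaluation at a point of $U$ belongs to the block of the smallest ball containing that point, or to the outer block if there is none. Hence $v\le v_k$.

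Let $\Phi(s)$ be the supremum over relaxed plans when the budget $r^p$ is replaced by $s$ and the blocks are kept fixed. Mixing plans shows that $\Phi$ is concave. It is nondecreasing, and $\Phi(0)>-\infty$. If $\Phi(r^p)$ is finite, then $\Phi$ has a supergradient $\lambda\ge0$ at $r^p$. Using this $\lambda$ in \eqref{eq:loc} gives $v_k\le\Phi(r^p)$.

Finally, $\rho\le r+2\ip{Q_I}{y}^{1/p}$, and $\ip{Q_I}{y}\ge2^{Jp}r^p$ in the outer block. The inequalities of Minkowski and Markov give \eqref{eq:plan}.
\end{proof}

To bound the gap, we will replace each $y\in\Y_{i,j}$ by a random $\xi\in\Xi$ with $\E Q_i(\xi)\le\ip{Q_i}{y}$. A relaxed plan then becomes a feasible distribution in \eqref{eq:DRO}.

\subsection{Moment relaxations}

Fix $y\in\Y_{i,j}$, and write $L:=\ip{\cdot}{y}$, $a:=\hat\xi^{(i)}$ and $Q:=Q_i$. In an inner block, write $\rho:=\rho_j$ and $\beta:=\beta_{ij}$. A \emph{weight} is a polynomial $\varphi=\sigma_0+\beta\sigma_1$, where $\sigma_0,\sigma_1$ are SOS in $\xi$ and both summands have degree at most $2k-d_0$. In the outer block we require $\sigma_1=0$. Within the degree limit, products of weights are weights.

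By the Markov--Luk\'acs theorem, a univariate polynomial that is nonnegative on $[0,\rho^2]$ is an SOS combination of $1$, $s$, $\rho^2-s$ and $s(\rho^2-s)$, with no increase in degree. Substituting $s=\|\xi-a\|^2$ thus gives a weight, if the degree permits. The analogous statement on $[0,\infty)$, applied to Young's inequality, gives in every block
\begin{equation}\label{eq:young}
L(\|\xi-a\|^{2q})\le L(Q)^{2q/p}\qquad(q\in\mathbb N,\ 2q\le p).
\end{equation}

\begin{lemma}\label{lem:bary}
Let $\varphi$ be a weight with $L(\varphi)>0$, and let $(\bar\xi,\bar u):=L(\varphi\cdot(\xi,u))/L(\varphi)$. Then $(\bar\xi,\bar u)\in U$ and $Q(\bar\xi)\le L(\varphi Q)/L(\varphi)$. In an inner block, also $\|\bar\xi-a\|\le\rho$.
\end{lemma}

\begin{proof}
The normalized functional $L_\varphi:=L(\varphi\,\cdot)/L(\varphi)$ is nonnegative on squares of degree at most $d_0$, on the entries of $h$ and $g$, and on $\beta$ in an inner block. Lasserre's Jensen inequality \cite[Theorem 2.6]{Las} states that a normalized functional that is nonnegative on these squares satisfies $P(L_\varphi(\xi))\le L_\varphi(P)$ for every SOS-convex $P$ of degree at most $d_0$. Apply it to $-h_l$, $-\beta$ and $Q$, and recall that $g$ is affine.
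\end{proof}

\begin{lemma}\label{lem:dom}
Let $\Psi(u)$ be affine with $|\Psi|\le\Theta$ on $U$. If $\varphi(M+P)$ and $\varphi(M-P)$ are weights, then $|L(\varphi P\Psi)|\le\Theta L(\varphi M)$.
\end{lemma}

\begin{proof}
Every weight $\psi$ satisfies $|L(\psi\Psi)|\le\Theta L(\psi)$, by Lemma~\ref{lem:bary} applied to $\psi+\varepsilon$ with $\varepsilon\downarrow0$. Use this for the two given weights, whose difference is $2\varphi P$.
\end{proof}

\subsection{Gaussian estimates}

Comparing $K$ with its two-point subsets gives $\operatorname{diam}K\le\sqrt{2\pi}\,w\le3w$. We fix a point $z_0\in K$.

\begin{lemma}\label{lem:cov}
Suppose the data are affine and $K$ is bounded. Let $\varphi$ be a weight whose summands have degree at most $2k-d_0-2$. For every $\bar\xi\in\R^n$,
\[
\big|L\big(\varphi\,(\xi-\bar\xi)^{\mathsf T}(z(u)-z_0)\big)\big|\le4w\,\big(L(\varphi)\,L(\varphi\|\xi-\bar\xi\|^2)\big)^{1/2}.
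\]
\end{lemma}

\begin{proof}
Let $\Theta(\zeta):=\sup_{z\in K}|\zeta^{\mathsf T}(z-z_0)|$. Then $\E\Theta\le2w$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}\Theta\le(\operatorname{diam}K)^2$. Thus $\E\Theta^2\le16w^2$.

Apply Lemma~\ref{lem:dom} with $P=\zeta^{\mathsf T}(\xi-\bar\xi)$, $\Psi=\zeta^{\mathsf T}(z(u)-z_0)$ and $M=(P^2+s^2)/(2s)$. Minimizing over $s>0$ gives $|L(\varphi P\Psi)|\le\Theta(\zeta)(L(\varphi)L(\varphi P^2))^{1/2}$. Take expectations over $\zeta$ and use the Cauchy--Schwarz inequality.
\end{proof}

We also use the Hermite tensors $H_q$, characterized by $\E[P(\zeta)H_q(\zeta)]=\E\nabla^qP(\zeta)$ for polynomials $P$. In particular $H_1(\omega)=\omega$. Square brackets denote contraction, and $\|\cdot\|_F$ is the Frobenius norm. A symmetric $q$-tensor $S$ satisfies the standard identities
\begin{equation}\label{eq:herm}
\begin{gathered}
S[H_q(\omega+\omega')]=\sum_{l=0}^q\binom qlS[H_l(\omega)\otimes\omega'^{\otimes(q-l)}],\\
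\E\|S[H_l(\zeta),\cdot\,]\|_F^2=l!\,\|S\|_F^2\qquad(l\le q).
\end{gathered}
\end{equation}

\section{Rounding of Pseudo-Moments}\label{sec:round}

Throughout this section, $L$ comes from an inner block and $k\ge12d_0$. Set
\[
m:=2\lceil k/4\rceil,\quad R:=\frac{\sqrt m}{10},\quad \tau:=\frac\rho R,\quad \eta:=2^{1-m},\quad \delta:=\frac{\xi-a}{\tau}.
\]
Then $m$ is even, $m\ge k/2$ and $3m+2+2d_0\le2k$. All weights below have degree at most $3m+2+d_0$, so they respect the degree limit. The ball constraint now reads $\|\delta\|\le R$.

If $L$ came from a measure, we could observe $\delta$ in Gaussian noise and follow the posterior mean. We imitate this with a polynomial substitute for the likelihood $\exp(\delta^{\mathsf T}\omega-\|\delta\|^2/2)$. Let $e_q(s):=\sum_{l=0}^qs^l/l!$.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(i)] For all real $s$, we have $e_m(s)>0$ and $s^m/m!\le12e_m(s)$.
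\item[(ii)] Put $\alpha(t):=e_{m+1}(-t)$ and $\epsilon_q(t):=1-\alpha(t)e_{\lfloor(m-q)/2\rfloor}(t)$. For $0\le t\le R^2/2$ and $0\le q\le m/2$, we have $\alpha(t)>0$ and $0\le\epsilon_q(t)\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Positivity follows from $m!\,e_m(s)=\int_0^\infty(s+t)^me^{-t}\,dt$. The second claim is clear for $s\ge0$. For $-m/4\le s<0$, Taylor's formula gives
\[
e_m(s)\ge e^s\ge e^{-m/4}\ge(e/4)^m\ge s^m/m!.
\]
For $s<-m/4$ and $0\le t\le1/4$, we have $(s+t)^m\ge s^m(1-4t/m)^m\ge s^m(1-4t)$. The integral is therefore at least $s^me^{-1/4}/8\ge s^m/12$.

(ii) Here $t\le m/200$. Taylor's formula gives
\[
0\le1-e^t\alpha(t)\le\frac{e^tt^{m+2}}{(m+2)!}\le2^{-m}.
\]
For $l=\lfloor(m-q)/2\rfloor$ we have $l+1\ge m/4$, and so
\[
0\le1-e^{-t}e_l(t)\le\frac{t^{l+1}}{(l+1)!}\le(e/50)^{m/4}\le2^{-m}.
\]
Hence $\alpha(t)e_l(t)\in[(1-2^{-m})^2,1]$.
\end{proof}

From now on, $\alpha$ and $\epsilon_q$ are evaluated at $t=\|\delta\|^2/2$. By Lemma~\ref{lem:exp}, the polynomials $\alpha$, $\epsilon_q$ and $\eta-\epsilon_q$ are weights. In particular $L(\epsilon_q)\le\eta$.

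\begin{proposition}\label{prop:round}
There is a filtered probability space carrying a standard Brownian motion $(Z_s)_{0\le s\le1}$, a martingale $(\delta_s,u_s)_{0\le s\le1}$ and a random vector $\chi$ with the following properties. Write $\Delta:=\int_0^1\delta_s\,ds$ and $Y:=Z_1+\Delta+\chi$.
\begin{enumerate}
\item[(a)] The martingale starts at $(L(\delta),L(u))$. For every $s$,
\[
(a+\tau\delta_s,u_s)\in U,\qquad\|\delta_s\|\le R,\qquad\E Q(a+\tau\delta_s)\le L(Q).
\]
\item[(b)] $\|\chi\|\le12R$ and $\E\|\chi\|\le\eta R$.
\item[(c)] For $1\le q\le m/2$, every symmetric $q$-tensor $S$ and every affine $\Psi(u)$,
\[
\E\big[\Psi(u_1)\,S[H_q(Y)]\big]=L\big((1-\epsilon_q)\,\Psi(u)\,S[\delta^{\otimes q}]\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $\omega\in\R^n$, define the following polynomials in $\delta$:
\[
\kappa(\omega):=\alpha\,e_m(\delta^{\mathsf T}\omega)+\epsilon_0,\qquad
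\vartheta(\omega):=\alpha\,\frac{(\delta^{\mathsf T}\omega)^m}{m!}+\epsilon_0.
\]
Since $\E e_l(\delta^{\mathsf T}\zeta)=e_{\lfloor l/2\rfloor}(\|\delta\|^2/2)$, we have the exact identities
\begin{equation}\label{eq:ker}
\begin{gathered}
\E\kappa(\zeta)=1,\qquad\E\vartheta(\zeta)=\epsilon_1,\qquad\nabla_\omega\kappa=(\kappa-\vartheta)\,\delta,\\
\E[\kappa(\zeta)H_q(\zeta)]=(1-\epsilon_q)\,\delta^{\otimes q}\qquad(1\le q\le m/2).
\end{gathered}
\end{equation}
Let $\kappa_s(\omega):=\E\kappa(\omega+\sqrt{1-s}\,\zeta)$, and define $\vartheta_s$ in the same way. Nonnegative univariate polynomials are SOS, and averages of SOS polynomials of bounded degree are SOS. By Lemma~\ref{lem:exp}, the polynomials $\kappa_s(\omega)$, $\vartheta_s(\omega)$ and $12\kappa_s(\omega)-\vartheta_s(\omega)$ are therefore weights. The function $\pi_s(\omega):=L(\kappa_s(\omega))$ is a polynomial in $(s,\omega)$. It is bounded below by the positive constant $(\min_\R e_m)(\min_{[0,R^2/2]}\alpha)$.

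Let $W$ be a standard Brownian motion under a measure $\mathbb P_0$, with expectation $\E_0$. The coefficients of $\kappa_s(W_s)$ and $\vartheta_s(W_s)$ are $\mathbb P_0$-martingales. In particular, $\pi_s(W_s)$ is a positive martingale starting at $1$. We work under the probability measure $\mathbb P:=\pi_1(W_1)\mathbb P_0$ and set
\[
(\delta_s,u_s):=\frac{L\big(\kappa_s(W_s)\cdot(\delta,u)\big)}{\pi_s(W_s)}.
\]
The numerator is a $\mathbb P_0$-martingale and the denominator is the density process. Hence the quotient is a $\mathbb P$-martingale, and it starts at $(L(\delta),L(u))$. Lemma~\ref{lem:bary} gives its feasibility, the bound $\|\delta_s\|\le R$, and
\[
\E Q(a+\tau\delta_s)\le\E_0L(\kappa_s(W_s)Q)=L(Q).
\]
This proves (a).

By It\^o's formula, $d\pi_s(W_s)=\nabla\pi_s(W_s)^{\mathsf T}dW_s$. Girsanov's theorem then shows that
\[
Z_s:=W_s-\int_0^s\nabla\log\pi_{s'}(W_{s'})\,ds'
\]
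is a $\mathbb P$-Brownian motion. By \eqref{eq:ker},
\[
\nabla\log\pi_s(W_s)=\delta_s+\chi_s,\qquad\chi_s:=-\frac{L(\vartheta_s(W_s)\,\delta)}{\pi_s(W_s)}.
\]
Put $\chi:=\int_0^1\chi_s\,ds$, so that $Y=W_1$. Lemma~\ref{lem:bary}, applied to $\vartheta_s+\varepsilon$ with $\varepsilon\downarrow0$, gives
\[
\|L(\vartheta_s\delta)\|\le RL(\vartheta_s)\le12R\pi_s.
\]
Thus $\|\chi_s\|\le12R$, and $\E\|\chi_s\|\le R\,\E_0L(\vartheta_s(W_s))=RL(\epsilon_1)\le\eta R$. This proves (b).

Finally, $\Psi$ is affine, so the left side of (c) equals $\E_0\big[L(\kappa(W_1)\Psi)\,S[H_q(W_1)]\big]$. The last identity in \eqref{eq:ker} completes the proof.
\end{proof}

Since $\Xi$ is closed and convex and $Q$ is convex, part (a) implies
\begin{equation}\label{eq:avg}
a+\tau\Delta\in\Xi,\qquad\|\Delta\|\le R,\qquad\E Q(a+\tau\Delta)\le L(Q),\qquad\E\Delta=L(\delta).
\end{equation}

\section{Moment Relaxations for Two-Stage Wasserstein DRO}\label{sec:two}

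\subsection{Proof of the gap estimates}

\begin{proof}[Proof of Theorem~\ref{thm:blur} and of the upper bound in Theorem~\ref{thm:main}]
First let $L$ come from an inner block. Put $\tilde z(u):=z(u)-z_0$, so that
\[
G(a+\tau\delta,u)=G(a,u)+\tau\delta^{\mathsf T}z_0+\tau\delta^{\mathsf T}\tilde z(u).
\]
Apply Proposition~\ref{prop:round}(c) with $q=1$ to each coordinate. Then use part (b) and Lemma~\ref{lem:cov}:
\begin{align*}
L(\delta^{\mathsf T}\tilde z)&=\E[Y^{\mathsf T}\tilde z(u_1)]+L(\epsilon_1\delta^{\mathsf T}\tilde z)\\
&\le\E[(Z_1+\Delta)^{\mathsf T}\tilde z(u_1)]+3w\eta R+4w\eta R.
\end{align*}
The other two terms of $G$ are reproduced exactly, because $\E u_1=L(u)$ and $\E(Z_1+\Delta)=L(\delta)$. Therefore
\begin{equation}\label{eq:key}
L(G)\le\E G(a+\tau\Delta+\tau Z_1,u_1)+7\eta\rho w.
\end{equation}

Next let $L$ come from the outer block, and put $(\bar\xi,\bar u):=(L(\xi),L(u))$. By Lemma~\ref{lem:bary}, this point lies in $U$ and $Q(\bar\xi)\le L(Q)$. We also have $L(\|\xi-\bar\xi\|^2)\le L(\|\xi-a\|^2)$. Lemma~\ref{lem:cov} and \eqref{eq:young} give
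\begin{equation}\label{eq:outer}
L(G)=G(\bar\xi,\bar u)+L\big((\xi-\bar\xi)^{\mathsf T}\tilde z\big)\le F(\bar\xi)+4wL(Q)^{1/p}.
\end{equation}
In a relaxed plan, the expected error from outer blocks is at most $4wr2^{-J(p-1)}\le4wr2^{-J}$, by H\"older's inequality and \eqref{eq:plan}.

Suppose now that $c$ is constant. Then $u_1$ is dual feasible at every point of $\R^n$, so the expectation in \eqref{eq:key} is at most $\E F(a+\tau\Delta+\tau Z_1)$. Given a relaxed plan, take $\xi=a+\tau\Delta$ and $\zeta=Z_1$ in inner blocks. In outer blocks, take $\xi=\bar\xi$, $\tau=0$ and an independent $\zeta$. Conditionally on $(I,j,y)$, the vector $\zeta$ is standard Gaussian and $\tau$ is deterministic. By \eqref{eq:avg} the transport budget is respected, and by \eqref{eq:plan},
\[
(\E\tau^p)^{1/p}\le\frac{30r}{\sqrt m}\le\frac{45r}{\sqrt k},\qquad 7\eta\,\E\rho\le42\cdot2^{-k/2}r.
\]
Lemma~\ref{lem:plan} now proves Theorem~\ref{thm:blur}.

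For general affine $c$, we use the martingale property. It gives $\E G(a,u_1)=\E G(a,u_s)$ and $\E[\delta_s^{\mathsf T}z(u_1)]=\E[\delta_s^{\mathsf T}z(u_s)]$. Moreover $\E[Z_1^{\mathsf T}z(u_1)]\le w$, since $z(u_1)\in K$. Thus \eqref{eq:key} implies
\begin{align*}
L(G)&\le\int_0^1\E G(a+\tau\delta_s,u_s)\,ds+\tau w+7\eta\rho w\\
&\le\int_0^1\E F(a+\tau\delta_s)\,ds+\frac{15\rho w}{\sqrt m}.
\end{align*}
In inner blocks we round to $a+\tau\delta_s$ at an independent uniform time $s$. In outer blocks we round to $\bar\xi$. The budget is respected by Proposition~\ref{prop:round}(a). Hence
\[
v_k(r)-v(r)\le\frac{45rw}{\sqrt m}+4rw2^{-J}\le\frac{70rw}{\sqrt k}.\qedhere
\]
\end{proof}

\begin{remark}
Inequality \eqref{eq:outer} uses only $y\in\Sb[g,h]_{2k}$. For affine data, bounded $K$ and $2k\ge d_0+2$, the standard relaxation of \cite{ZZ} therefore has gap at most $4rw$ at every radius.
\end{remark}

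The next example shows that the required order can be far below the dimension.

\begin{example}
Consider $n\ge2$ sites $P_1,\dots,P_n$ in the unit square, with stocks $x$ and demands $\xi$. Goods are moved at a cost equal to the distance, and are bought or discarded at unit cost. Then $F(x,\xi)=\max_{u\in K}u^{\mathsf T}(\xi-x)$, where
\[
K=\{u:\ |u_l|\le1,\ |u_l-u_{l'}|\le\|P_l-P_{l'}\|\ \text{for all }l,l'\}.
\]
The Lipschitz constant of $F(x,\cdot)$ on $\R^n$ is $\sqrt n$. Bounded Lipschitz functions on the square have uniform $\varepsilon$-nets of size $\exp(O(\varepsilon^{-2}))$. Dudley's entropy bound \cite{Ver}, truncated at $\varepsilon=n^{-1/2}$, gives $w=O(\sqrt n\log n)$. A gap of $\varepsilon r\sqrt n$ is thus reached at order $O(d_0+\varepsilon^{-2}\log^2n)$. For sites on a segment the nets have size $\exp(O(\varepsilon^{-1}))$, and order $O(d_0+\varepsilon^{-2})$ suffices.
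\end{example}

\subsection{Sharpness of the estimate}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $N=1$, $\hat\xi^{(1)}=0$, $\Xi=\R^n$ and $G=\xi^{\mathsf T}u$. Let $g$ consist of the functions $1-\nu^{\mathsf T}u$, where $\nu$ runs through a finite $1/2$-net of the unit sphere. Then $K$ contains the unit ball and lies in the ball of radius $2$. Hence $v(r)\le2r$ and $0<w\le2\sqrt n$.

Let $\theta$ be uniform on the unit sphere, put $M:=\frac12\sqrt{n/k}\ge4$, and let $y$ be the moment sequence of $(\xi,u)=(r\theta,M\theta)$. We claim that $y\in\Y_{1,0}$. Since $\beta_{10}(r\theta)=0$, it suffices by rotation invariance to show that
\begin{equation}\label{eq:sph}
M\,\E[\theta_1P(\theta)^2]\le\E P(\theta)^2\qquad\text{whenever }\deg P\le k.
\end{equation}

On the sphere, write $P=P_0+P_1$ with $P_0,P_1$ homogeneous of degrees $k$ and $k-1$. The three-term recurrence for Hermite polynomials gives $\E[\zeta_1^2P_1(\zeta)^2]\le4k\,\E P_1(\zeta)^2$. Also $\E\|\zeta\|^{2k}=(n+2k-2)\E\|\zeta\|^{2k-2}$. Passing to polar coordinates, we obtain
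\[
\E[\theta_1^2P_1(\theta)^2]\le\frac{4k}{n}\,\E P_1(\theta)^2=M^{-2}\,\E P_1(\theta)^2.
\]
By parity, $\E[\theta_1P^2]=2\E[\theta_1P_0P_1]$ and $\E P^2=\E P_0^2+\E P_1^2$. The Cauchy--Schwarz inequality now proves \eqref{eq:sph}.

Since $\ip{Q_1}{y}=r^p$ and $\ip Gy=rM$, we have $v_k(r)\ge rM$. The gap is therefore at least $rM/2\ge rw/(8\sqrt k)$.
\end{proof}

\begin{remark}
This instance has exponentially many constraints. When $n$ is proportional to $k$, linearly many suffice. By \cite{Gri,Sch}, there are constants $c_1,c_2>0$ such that for all large $n$ some system of at least $n$ equations $u_iu_ju_l=\pm1$ has the following properties. Each variable occurs at most $c_2$ times. Every sign vector violates at least a third of the equations. Some normalized tms of degree $\lfloor c_1n\rfloor$, nonnegative on squares, satisfies all the equations and all $u_i^2=1$. (Bounded occurrence is obtained by discarding a small fraction of a random system.)

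Let $K$ consist of the $u\in[-1,1]^n$ with $s_iu_i+s_ju_j+s_lu_l\le1$ for every sign pattern $s$ that violates an equation. Modulo the equations, each of these constraints is the square of an affine function. The tms with $\xi=ru/\sqrt n$ therefore gives $v_k(r)\ge r\sqrt n$ when $2k+6\le c_1n$. On the other hand, if the signs of $u\in K$ violate an equation, then $u_i^2+u_j^2+u_l^2\le1$. Summing gives $\|u\|^2\le(1-2/(3c_2))n$. Since $w\le n$, the gap is again $\Omega(rw/\sqrt k)$.
\end{remark}

\subsection{Unbounded recourse duals}

The preorder-based relaxation replaces the union of the blocks in \eqref{eq:loc} by $\Sb[P]_{2k}$, where $P$ lists all products of distinct entries of $(g,h)$. To show that it can fail, we combine a degree argument for unbounded sets, as in \cite{PS}, with an approximation-theoretic argument in the spirit of \cite{Ste}.

\begin{proof}[Proof of Theorem~\ref{thm:unb}(i)]
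Take $N=1$, $\hat\xi^{(1)}=0$, $h=(1+\xi,1-\xi)$, and
\[
g=(u_1,\ u_2,\ u_1+u_2-1),\qquad G=(u_1-u_2)\xi-2(u_1+u_2-1).
\]
This is the dual of the strictly feasible recourse problem $\min\{x':|\xi|\le x'\le2\}$. Hence $F(\xi)=|\xi|$ on $\Xi$, and $v(r)\le r$. The identity
\[
1-G=(1-\xi)g_1+(1+\xi)g_2+g_3
\]
shows that the relaxation has value at most $1$.

Fix $\lambda\ge0$, and let $V\le1$ be the relaxed supremum of $G-\lambda\xi^2$. Since $U$ has nonempty interior, the moment problem is strictly feasible and its dual is attained. Thus $V+\lambda\xi^2-G$ is a sum of terms of degree at most $2k$, each an SOS polynomial times a product of constraints.

Every term is nonnegative on $U$, and their sum is affine in $u$. For $|\xi|<1$ and $u>0$, every term is therefore $O(s)$ at $(\xi,su)$ as $s\to\infty$. This forces it to have degree at most one in $u$. An SOS polynomial has even degree in $u$, so
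\[
V+\lambda\xi^2-G=s_0(\xi)+s_1(\xi)g_1+s_2(\xi)g_2+s_3(\xi)g_3,
\]
where the $s_l$ have degree at most $2k$ and are nonnegative on $[-1,1]$.

Put $\phi:=2-s_3$. Comparing coefficients gives $\phi=\xi+s_1=-\xi+s_2$ and $V+\lambda\xi^2=\phi+s_0$. Hence $|\xi|\le\phi\le2$ on $[-1,1]$, and $V\ge\phi(0)$. The trigonometric polynomial $\phi(\sin t)-1$ has degree at most $2k$ and is bounded by $1$. By Bernstein's inequality, its second derivative is bounded by $4k^2$. Therefore
\[
\sin t\le\tfrac12\big(\phi(\sin t)+\phi(-\sin t)\big)\le\phi(0)+2k^2t^2.
\]
Taking $t=1/(4k^2)$ gives $V\ge1/(10k^2)$ for every $\lambda\ge0$.
\end{proof}

In this example, a gap of $O(r)$ needs $k=\Omega(r^{-1/2})$. Localization removes the obstruction because each small piece of a polytope fits inside a small homothetic copy of the whole polytope.

\begin{proof}[Proof of Theorem~\ref{thm:unb}(ii)]
Discard constant entries of $h$ and scale the others to have unit gradient. Let $\gamma$ be the smallest positive value that they take at vertices of $\Xi$. On $\Xi$, the function $F$ is a maximum of finitely many affine functions, so it has a Lipschitz constant $\ell$. Put
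\[
C_0:=\Gamma-\min_\Xi F+\ell\operatorname{diam}\Xi.
\]
Every block satisfies $L(G)\le\Gamma\le F(a)+C_0$. We claim that every inner block satisfies
\begin{equation}\label{eq:hom}
L(G)\le F(a)+C_0(n+1)\rho/\gamma.
\end{equation}
We may assume that $(n+1)\rho<\gamma$.

Write $a=\sum_V\mu_VV$ as a convex combination of at most $n+1$ vertices, and set
\[
\mu'_V:=\max\{\mu_V-\rho/\gamma,0\},\qquad\theta:=1-\sum_V\mu'_V,\qquad a':=\frac1{1-\theta}\sum_V\mu'_VV.
\]
Then $0<\theta\le(n+1)\rho/\gamma<1$, $a'\in\Xi$ and $\|a-a'\|\le\theta\operatorname{diam}\Xi$. Define an affine function $\xi'$ of $\xi$ by $\xi=(1-\theta)a'+\theta\xi'$. For $l\ge1$,
\[
\theta h_l(\xi')=h_l(\xi)-(1-\theta)h_l(a').
\]
If $h_l(a')=0$, this equals $h_l(\xi)$. Otherwise some vertex has $\mu'_V>0$ and $h_l(V)\ge\gamma$, so $(1-\theta)h_l(a')\le h_l(a)-\rho$. In that case $\theta h_l(\xi')$ is a nonnegative constant plus
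\[
h_l(\xi)-h_l(a)+\rho=\frac{\beta+\|\xi-a+\rho\nabla h_l\|^2}{2\rho}.
\]
These substitutions raise degrees by at most one. Since $k\ge k_0+1$, the functional $P\mapsto L(P(\xi',u))$ belongs to $\Sb[h\otimes g]_{2k_0}$. Hence $L(G(\xi',u))\le\Gamma$.

Because $c$ is constant, $L(u)$ is dual feasible, and so $L(G(a',u))\le F(a')$. As $G$ is affine in $\xi$,
\[
L(G)\le(1-\theta)F(a')+\theta\Gamma\le F(a)+\theta C_0.
\]
This proves \eqref{eq:hom}. By Lemma~\ref{lem:plan} and $v(r)\ge v(0)$,
\[
v_k(r)-v(r)\le C_0\big(3(n+1)r/\gamma+2^{-Jp}\big),
\]
which proves the claim.
\end{proof}

\begin{remark}
If $X$ is a polytope on which $\Gamma_x$ is finite, then $C_x$ is bounded on $X$. Indeed, $\Gamma_x$ is convex in $x$, and $F$ is a maximum of $G_x(\cdot,u)$ over a fixed finite set of $u$. If $\Xi$ is a simplex described by its facets, the hypothesis always holds with $k_0=1$. To see this, expand $G$ in barycentric coordinates and apply linear programming duality at each vertex.
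\end{remark}

\section{Moment Relaxations with Polynomial Data}\label{sec:poly}

We now allow degree $D$ in $\xi$. In the two-stage case, assume that $c$ is constant and that $\{u:g\ge0\}$ is bounded, and let $\Lambda_q(\xi):=\max_{u:\,g\ge0}\|\nabla_\xi^qG(\xi,u)\|_F$. In the single-stage case, let $n_2:=0$ and $\Lambda_q(\xi):=\max_t\|\nabla_\xi^qF_t(\xi)\|_F$.

Let $\bar\Lambda_q$ be the norm of $\Lambda_q$ in $L^{p/(D-q)}(\hat\nu)$, with the $L^\infty$ norm when $q=D$. Since $\Lambda_q$ grows at most like $\|\xi\|^{D-q}$, these norms stay bounded whenever the empirical $p$-th moments do, as assumed in \cite{ZZ}.

\begin{theorem}\label{thm:poly}
In either case, suppose $D<p$, $k\ge12d_0$ and $2^J\ge\sqrt k$. Then for all samples and all $r>0$,
\[
0\le v_k(r)-v(r)\le\frac{C_D(n_2+1)}{\sqrt k}\sum_{q=1}^D\bar\Lambda_qr^q,
\]
where $C_D$ depends only on $D$. In the single-stage case, the term $q=1$ can be omitted.
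\end{theorem}

\begin{proof}
For each $q$, the tensors $\nabla^q_\xi G(a,u)$ span a space of dimension at most $n_2+1$. Expand them in an orthonormal basis of this space. Then $G(\xi,u)-G(a,u)$ is a sum of terms $\Psi(u)S[(\xi-a)^{\otimes q}]$, with at most $n_2+1$ terms for each $q$. Here $S$ is symmetric with $\|S\|_F=1$, and $\Psi$ is affine with $|\Psi|\le\Lambda_q(a)$ on $U$.

Put $q_1=\lfloor q/2\rfloor$ and $q_2=\lceil q/2\rceil\le p/2$. For $s>0$, let
\[
M_s(\omega):=\tfrac12\big(s^{q_2-q_1}\|\omega\|^{2q_1}+s^{q_1-q_2}\|\omega\|^{2q_2}\big).
\]
As a matrix pairing $\omega^{\otimes q_1}$ with $\omega^{\otimes q_2}$, the tensor $S$ has operator norm at most $1$. Hence $M_s(\omega)\pm S[\omega^{\otimes q}]$ are SOS.

In an inner block, round to $(a+\tau\Delta,u_1)$. This point lies in $U$ and respects the budget, by \eqref{eq:avg} and because $c$ is constant. Lemma~\ref{lem:dom}, the identities \eqref{eq:herm} and Proposition~\ref{prop:round}(b) give
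\begin{align*}
\big|L(\epsilon_q\Psi S[\delta^{\otimes q}])\big|&\le\Lambda_q(a)\,L(\epsilon_qM_R(\delta))\le\Lambda_q(a)\,\eta R^q,\\
\E\big|S[H_q(Y)]-S[(\Delta+\chi)^{\otimes q}]\big|&\le\sum_{l=1}^q\binom ql\sqrt{l!}\,(13R)^{q-l},\\
\E\big|S[(\Delta+\chi)^{\otimes q}]-S[\Delta^{\otimes q}]\big|&\le q(13R)^{q-1}\eta R.
\end{align*}
We have $\eta R\le1$ and $R\ge1/10$. Together with Proposition~\ref{prop:round}(c), these estimates yield
\[
\big|L(\Psi S[\delta^{\otimes q}])-\E\big[\Psi(u_1)S[\Delta^{\otimes q}]\big]\big|\le C_D\Lambda_q(a)R^{q-1}.
\]
After multiplication by $\tau^q$, the error in this term is at most $C_D\Lambda_q(a)\rho^q/R$. By H\"older's inequality and \eqref{eq:plan}, its average over a relaxed plan is at most $C_D\bar\Lambda_q(3r)^q/R$. Recall that $R\ge\sqrt k/15$.

In the outer block, round to $(L(\xi),L(u))$ and put $s=L(Q)^{1/p}$. By Lemma~\ref{lem:dom} and \eqref{eq:young}, the relaxed value of the term has absolute value at most $\Lambda_q(a)s^q$. By Lemma~\ref{lem:bary}, so does its rounded value. H\"older's inequality with exponents $p/q$, $p/(D-q)$ and $p/(p-D)$ bounds the average error by
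\[
2\bar\Lambda_qr^q\Pr(j=J+1)^{(p-D)/p}\le2\bar\Lambda_qr^q2^{-J}.
\]

Both roundings preserve the expectation of every affine function of $(\xi,u)$. Hence $G(a,u)$ contributes no error, and neither does the term $q=1$ in the single-stage case. Summing over the terms and applying Lemma~\ref{lem:plan} finishes the proof.
\end{proof}

\section{Concluding Remarks}

For two-stage problems with affine data, bounded slopes and SOS-convex support constraints, the worst-case gap of the localized relaxation is of order $rw/\sqrt k$. Its size is thus polynomial whenever $w$ is within a constant factor of the target accuracy per unit radius and the degrees are fixed. The radius does not have to shrink for this to hold.

The constants have not been optimized, and our bounds are not meant to predict the performance of the first few orders. The decay in $k$ is proved only for the localized relaxation. We do not know whether it also holds for the standard two-stage relaxation of \cite{ZZ} with bounded duals. The rounding relies on convexity of $U$, so nonconvex supports and nonaffine $c$ are not covered. Theorem~\ref{thm:poly} also leaves open the borderline degree $D=p$.

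\end{document}
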